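# Exact minimax risk and automatic selection for the radius of a rose diagram when the density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**
The radius of an equal-area rose diagram estimates $r=\sqrt{2f}$, where $f$ is the circular density. Where $f$ is positive, its asymptotic variance does not depend on $f$. This suggests that the best attainable mean integrated square error is given by Pinsker's constant for Gaussian noise. We determine the exact asymptotic minimax risk for $n$ independent observations when $r$ lies in a periodic Sobolev ball of any integer order $s\ge1$, with no lower bound on $f$. Each unit of angle on which the density vanishes counts as $\rho_s$ ordinary units. The number $\rho_s$ is defined by a Poisson estimation problem; we prove that $1<\rho_s<\infty$ but do not evaluate it. Consequently, Pinsker's constant is correct only up to a critical size of the ball. A lower bound $f\ge a_n$ with $a_n\to0$ restores it for all balls of order $s$ if and only if $n^{2s/(2s+1)}a_n\to\infty$. A bias-corrected rose diagram yields a selection rule whose oracle inequality on these balls has leading constant one. We deduce that a single estimator attains the exact risk for all integer orders and all sizes.

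**Keywords** Rose diagram · Circular data · Hellinger distance · Pinsker's constant · Adaptive estimation

## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be independent angles with a common density $f$ on $\mathbb T=[0,2\pi)$. An equal-area rose diagram draws a bin of width $h$ and count $v$ as a sector of radius $\sqrt{2v/(nh)}$. Tsuruta and Sagae (2023) treated this radius as an estimator of $r=\sqrt{2f}$. Their criterion was the mean integrated square error $\mathrm{MISE}[\hat r]=\mathrm E\|\hat r-r\|^2$, which is a multiple of the squared Hellinger risk (see also Kanazawa 1993).

Write $R(g)=\|g\|^2=\int g^2$. For a smooth positive density, they obtained the asymptotic MISE $h^2R(r')/12+\pi/(nh)$ and proposed automatic choices of $h$. They stressed that the variance is free of $f$, improved the rate by interpolation, and left moving averages for future work.

Two questions lie behind that study. How accurately can the radius be estimated by any method? Can an automatic rule reach that accuracy? Directional data often leave whole arcs nearly empty, so we ask these questions without a lower bound on $f$. For an integer $s\ge1$ and $L>0$, let

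$$\mathcal F_s(L)=\{r\in H^s(\mathbb T):\ r\ge0,\ R(r)=2,\ R(r^{(s)})\le L\},$$

where $H^s(\mathbb T)$ is the periodic Sobolev space. The class $\mathcal F_1(L)$ corresponds to the densities with Fisher information at most $2L$. Put

$$\gamma=\frac1{2s+1},\qquad \psi_s=n^{-s/(2s+1)},\qquad \mathcal M_n(\mathcal G)=\inf_{\hat r}\sup_{r\in\mathcal G}\mathrm{MISE}[\hat r],$$

where the infimum is over all estimators.

The rate $\psi_s^2$ follows from the metric entropy theory of Birgé (1983). Exact constants are known in related problems. When $r$ is observed in white noise of level $(2n)^{-1/2}$, Pinsker (1980) gives the asymptotic minimax risk over a Sobolev ball as

$$P_sL^\gamma\psi_s^2,\qquad P_s=(2s+1)^\gamma\Big(\frac s{s+1}\Big)^{1-\gamma}.\tag{1}$$

Efromovich and Pinsker (1982) proved the analogue for $f$ itself under $L^2$ loss. Nussbaum (1996) and Brown et al. (2004) showed that density estimation is asymptotically equivalent to the white noise model for smooth densities bounded away from zero. Ray and Schmidt-Hieber (2018, 2019) showed that equivalence can survive for small $\beta$-Hölder densities, but fails when they reach the level $n^{-\beta/(\beta+1)}$. They also observed that rates and consistent testing still agree in the two models below that level. To our knowledge, it has not been determined whether (1) holds for $\mathcal F_s(L)$. Selection rules for Hellinger loss that need no positivity are known (Baraud and Birgé 2009; Baraud 2011), but their leading constants exceed one.

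We answer both questions asymptotically on the classes $\mathcal F_s(L)$. Suppose that $r_0\in\mathcal F_s(L)$ vanishes on a fraction $\tau(r_0)$ of the circle. We prove that the local minimax constant at $r_0$ is

$$K_s(L,r_0)=P_s\,\{L-R(r_0^{(s)})\}^{\gamma}\,\{1+(\rho_s-1)\tau(r_0)\}^{1-\gamma},\tag{2}$$

where $\rho_s>1$ depends only on $s$. The global constant is the supremum of (2) over $r_0$, and it exceeds Pinsker's when $L$ is large. One estimator attains all these constants without knowing $s$, $L$ or $r_0$. We also find the exact order of the lower bound on $f$ that makes (1) valid for every $L$.

Section 2 introduces a corrected rose diagram and the selection rule. Section 3 gives the minimax results, and Sect. 4 concludes. All proofs are in the appendices.

## 2 Corrected rose diagram estimator

In Sect. 2.1, we remove the bias of the rose diagram uniformly, including in sparse bins. In Sect. 2.2, we use the corrected diagram to choose among estimators.

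We write $\|\cdot\|_B$ and $\|\cdot\|_{\infty,B}$ for the $L^2$ and supremum norms on $B$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $s$. Estimators may use auxiliary randomization, since averaging over it does not increase the MISE.

We call a Poisson process with intensity $\nu r^2$ a *$\nu$-process*. Two disjoint groups of observations, whose sizes are independent Poisson variables with means $2\nu_1$ and $2\nu_2$, form independent $\nu_1$- and $\nu_2$-processes. We always keep $2(\nu_1+\nu_2)$ below a fixed fraction, less than one, of the available observations. The data then run out with exponentially small probability, and in that case the estimator is set to zero.

The substitution $g(x)=\sqrt{\nu h}\,r(t+hx)$ turns a $\nu$-process into a Poisson process with intensity $g^2$. It gives

$$\|\hat g-g\|^2=\nu\|\hat r-r\|^2,\qquad \|g^{(j)}\|^2=\nu h^{2j}\|r^{(j)}\|^2.\tag{3}$$

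### 2.1 Bias correction

Brown et al. (2010) reduce the bias of a root count when its mean is large. We need a correction for every mean. It rests on the idea of estimating an approximating polynomial without bias, as in Lepski et al. (1999).

**Lemma 1** *Let $X$ be Poisson with mean $\lambda\ge0$.*

(i) *For $t>0$, $\mathrm P(|\sqrt X-\sqrt\lambda|\ge t)\le2e^{-t^2}$.*

(ii) *For each integer $q\ge1$, there is a function $\varphi_q$ on $\{0,1,\dots\}$, equal to $\sqrt x$ for all large $x$, such that $|\mathrm E\varphi_q(X)-\sqrt\lambda|\le1/q$ for all $\lambda$. The variance of $\varphi_q(X)$ is bounded by a constant $V_q$ and tends to $1/4$ as $\lambda\to\infty$.*

To exploit smoothness of order $s$, we also need a pilot estimator.

**Lemma 2** *Let $r\ge0$ belong to $H^s(B)$, where $B$ is an interval of length $\ell$. From a $\nu$-process on $B$, one can compute a polynomial $p$ of degree less than $s$, nonnegative on $B$, such that*

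$$\ell\|r-p\|_{\infty,B}^2+\ell^2\|(r-p)'\|_B^2\le C\{\zeta_B^2/\nu+\ell^{2s}\|r^{(s)}\|_B^2\}.$$

*The random variable $\zeta_B$ depends on the data only through the process on $B$, and $\mathrm E\exp(\zeta_B^2/2)\le C$.*

**Definition 1** Let $N_1$ and $N_2$ be independent $\nu_1$- and $\nu_2$-processes. Divide the circle into $m=\lceil n^\gamma\rceil$ equal arcs, and compute $p$ on each arc from $N_1$. Divide each arc into $q$ equal bins $J$, and put $|a|_J=|J|^{-1/2}\|a\|_J$. The corrected rose diagram of order $s$ is

$$U(\theta)=\frac{\varphi_q(N_2(J))}{\sqrt{\nu_2|J|}}+p(\theta)-|p|_J,\qquad\theta\in J.$$

For $s=1$, the last two terms cancel. Then $U$ is a rose diagram in which only the radii of bins with small counts are modified.

**Lemma 3** *Assume that $r\in\mathcal F_s(L)$ and $\nu_1,\nu_2\ge\alpha n$, where $\alpha>0$. Put $e_J=\varphi_q(N_2(J))-\mathrm E\varphi_q(N_2(J))$, and let $e=e_J/\sqrt{\nu_2|J|}$ on $J$. Then $U=r+b+e$, where $b$ depends on the data only through $N_1$. The bound*

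$$\|p-r\|^2+q\|b\|^2\le C(\alpha^{-1}+L)\psi_s^2\tag{4}$$

*holds in expectation, and also with probability at least $1-e^{-m}$. For every fixed $\phi\in L^2$ and $t>0$,*

$$\mathrm E|\langle e,\phi\rangle|^2\le\frac{\|\phi\|^2}{\nu_2}\max_{J\cap\,\mathrm{supp}\,\phi\ne\emptyset}\mathrm{Var}[e_J],\qquad \mathrm P(|\langle e,\phi\rangle|>t\|\phi\|)\le2e^{-c_q\nu_2t^2},\tag{5}$$

*where $c_q>0$ depends only on $q$.*

Appendix A contains the proofs of the three lemmas.

### 2.2 Automatic selection

For large $q$, the diagram $U$ is noisy but its bias is a small multiple of $\psi_s$. The noise averages out in inner products, so $U$ can stand in for $r$ when estimators are compared. Let $\hat r_{j,n}$, $j=1,2,\dots$, be any countable list of sequences of estimators.

**Algorithm 1** Fix integers $I\ge2$ and $q$. Put $\varepsilon=1/I$ and $n'=\lfloor(1-\varepsilon)n\rfloor$.

Step 1. Compute $\hat r_{j,n'}$, $j\le I$, from the first $n'$ observations.

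Step 2. From the other observations, form $N_1$ and $N_2$ with $\nu_1=\nu_2=\varepsilon n/5$. Compute the pilots $p_t$ and the diagrams $U_t$ of orders $t=1,\dots,I$.

Step 3. Let $\mathcal C$ consist of the estimators of Step 1 and the pilots. Let $\tilde r_t$ be the member of $\mathcal C$ nearest to $U_t$ in $L^2$.

Step 4. Let $\hat t$ be the largest $t\le I$ such that $\|\tilde r_t-\tilde r_{t'}\|\le6\varepsilon\psi_{t'}$ for all $t'<t$. Return the projection $\hat r_n^*$ of $\tilde r_{\hat t}$ on the ball $\{a:\|a\|^2\le2\}$.

Step 4 is the method of Lepski (1990).

**Theorem 1** *There are sequences $I=I_n\to\infty$ and $q=q_n$, not depending on the list, such that for all integers $j,s\ge1$ and all $L>0$,*

$$\sup_{r\in\mathcal F_s(L)}\big\{\mathrm{MISE}[\hat r_n^*]^{1/2}-\mathrm{MISE}[\hat r_{j,n'}]^{1/2}\big\}\le o(\psi_s).$$

The proof is in Appendix B. Since $n'/n\to1$, selection does not affect first-order minimax constants.

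## 3 Exact minimax risk

We define $\rho_s$ in Sect. 3.1 and give the local and global risks in Sect. 3.2. Section 3.3 treats lower bounds on the density.

### 3.1 The constant for empty directions

Let $\mathcal H(T)$ be the set of nonnegative functions in $H_0^s(0,T)$. These functions and their first $s-1$ derivatives vanish at both ends. Suppose that we observe a Poisson process on $[0,T]$ with intensity $g^2$.

**Definition 2** Put

$$W(T)=\inf_{\hat g}\sup_{g\in\mathcal H(T)}\big\{\mathrm E_g\|\hat g-g\|^2-\|g^{(s)}\|^2\big\},\qquad w_s=\sup_{T>0}\frac{W(T)}T,$$

$$v_s=\frac1{8\pi}\int_{-1}^1(1-|\omega|^s)^2d\omega=\frac{s^2}{2\pi(s+1)(2s+1)},\qquad \rho_s=\frac{w_s}{v_s}.$$

The number $v_s$ is the variance per unit length of Pinsker's filter $(1-|\omega|^s)_+$ in white noise of variance $1/4$. If the square root transformation made the problem Gaussian, we would have $\rho_s=1$.

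**Theorem 2** *For every integer $s\ge1$, $1<\rho_s<\infty$.*

The proof is in Appendix C. Its idea is to center Pinsker's least favorable prior at a large finite height $\mu$. Keeping the prior positive costs $O(\mu^{-2-2/s})$ per unit length. The skewness of the Poisson likelihood adds at least $c\mu^{-2}$ to the Bayes risk, and this is the larger term for every $s$.

### 3.2 Local and global risks

Let $\mathcal F_s(L;r_0,\delta)=\{r\in\mathcal F_s(L):\|r-r_0\|_\infty<\delta\}$, and recall $K_s(L,r_0)$ from (2).

**Theorem 3** (a) *For every integer $s\ge1$, $L>0$, $r_0\in\mathcal F_s(L)$ and $\delta>0$,*

$$\liminf_{n\to\infty}\psi_s^{-2}\mathcal M_n(\mathcal F_s(L;r_0,\delta))\ge K_s(L,r_0).$$

(b) *There is one list of estimators for which the rule of Theorem 1 satisfies*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \psi_s^{-2}\sup_{r\in\mathcal F_s(L;r_0,\delta)}\mathrm{MISE}[\hat r_n^*]= K_s(L,r_0)$$

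*for every integer $s\ge1$, every $L>0$ and every $r_0\in\mathcal F_s(L)$.*

An empty arc makes estimation harder, but creating it uses part of the roughness $L$. Let

$$\Lambda_s=\min\{R(g^{(s)}):g\in\mathcal H(2\pi),\ R(g)=2\}.$$

For example, $\Lambda_1=1/2$.

**Corollary 1** *For every integer $s\ge1$ and $L>0$,*

$$\lim_{n\to\infty}\frac{\mathcal M_n(\mathcal F_s(L))}{P_s\psi_s^2}=\max\Big[L^\gamma,\ \sup_{0<\tau<1}\{1+(\rho_s-1)\tau\}^{1-\gamma}\Big\{L-\frac{\Lambda_s}{(1-\tau)^{2s}}\Big\}_+^\gamma\Big],\tag{6}$$

*and $\hat r_n^*$ attains this limit. Pinsker's formula* (1) *holds if and only if*

$$L\le L_s^*:=\min_{0<\tau<1}\frac{\Lambda_s(1-\tau)^{-2s}}{1-\{1+(\rho_s-1)\tau\}^{-2s}},$$

*and $0<L_s^*<\infty$. These statements are unchanged if $\mathcal F_s(L)$ is restricted to strictly positive, infinitely differentiable functions.*

Both results are proved in Appendix D. The last statement shows that pointwise positivity, as assumed by Tsuruta and Sagae (2023), does not restore (1).

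In the white noise model, Pinsker's filter achieves (1) on $\mathcal F_s(L)$ for every $L$. For $L>L_s^*$, the density model therefore needs a fixed proportion of additional observations to match it. By (6), the ratio of sample sizes needed to reach the risk (1) tends to $\rho_s$ as $L\to\infty$.

### 3.3 Moving averages and lower bounds on the density

Let $\mathcal K_h$ multiply the $j$-th Fourier coefficient by $(1-|hj|^s)_+$. For $s=1$ and integer $1/h$, the estimator $\mathcal K_hU$ is the Fejér moving average of the corrected radii. It is thus a relative of the moving average rose diagram of Munro and Blenkinsop (2012).

**Theorem 4** *Let $s\ge1$ be an integer, let $0\le a_n\to0$, and put $\mathcal G_n(L)=\{r\in\mathcal F_s(L):r^2/2\ge a_n\}$.*

(a) *If $n^{2s/(2s+1)}a_n\to\infty$, then $\psi_s^{-2}\mathcal M_n(\mathcal G_n(L))\to P_sL^\gamma$ for every $L>0$. The estimators $\mathcal K_hU$ come arbitrarily close to this constant.*

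(b) *Otherwise, $\limsup_n\psi_s^{-2}\mathcal M_n(\mathcal G_n(L))>P_sL^\gamma$ for all sufficiently large $L$.*

The proof is in Appendix E. The threshold has no logarithmic gap. It agrees with the level found by Ray and Schmidt-Hieber (2019) when $\beta=2s$, although their classes differ from ours.

For comparison, the ordinary rose diagram with the optimal width of Tsuruta and Sagae (2023) has asymptotic MISE $(9\pi^2/16)^{1/3}R(r')^{1/3}n^{-2/3}$. Its constant is about $1.77$, whereas $P_1=(3/4)^{1/3}\approx0.91$.

## 4 Conclusion

We obtained the exact asymptotic minimax MISE for the radius on Sobolev balls of integer order, and showed that one automatic rule attains it. The constant variance of the rose diagram gives the Gaussian constant on every ball exactly when the lower bound on the density is of larger order than $n^{-2s/(2s+1)}$. Without a lower bound, empty directions carry the weight $\rho_s>1$.

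We have not evaluated $\rho_s$, and our proof gives only a small margin above one. The optimal estimator on empty arcs is defined through the minimax problem in Definition 2, so Theorem 3(b) is an existence result. Numerical work on $\rho_s$, finite-sample experiments and extensions to the sphere remain for further study.

## Appendix A

**Proof of Lemma 1** For $\lambda>0$, the Chernoff exponent for either tail at $x$ is $x\log(x/\lambda)-x+\lambda$. The inequality $\log y\le y-1$ with $y=\sqrt{\lambda/x}$ shows that it is at least $(\sqrt x-\sqrt\lambda)^2$. This proves (i), which is trivial for $\lambda=0$.

As $\lambda\to\infty$, $\sqrt X-\sqrt\lambda$ converges in law to $\mathrm N(0,1/4)$, and by (i) its moments converge. Hence $\lambda\mapsto\sqrt\lambda-\mathrm E\sqrt X$ belongs to $C_0[0,\infty)$.

The functions $e^{-\lambda}\lambda^j/j!$, $j\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Laplace transform vanishes at $1$ together with all derivatives, so the measure is zero. Thus there is a finitely supported function $\varphi$ such that $\mathrm E\varphi(X)$ is uniformly within $1/q$ of $\sqrt\lambda-\mathrm E\sqrt X$. Take $\varphi_q(x)=\sqrt x+\varphi(x)$. The variance statements follow because $\varphi$ is bounded and $\mathrm P(\varphi(X)\ne0)\to0$. □

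**Proof of Lemma 2** By (3), we may take $B=[0,1]$ and $\nu=1$. Divide $B$ into $4s^2$ equal cells $J$. Let $\mathcal P$ be the cone of polynomials of degree less than $s$ that are nonnegative on $B$.

Take distinct $p_1,p_2\in\mathcal P$ and put $d=p_1-p_2$. Markov's inequality gives $\|d'\|_\infty\le2s^2\|d\|_\infty$. Hence on some cell $J$, the function $d$ has constant sign and $|d|\ge\|d\|_\infty/2$. On that cell,

$$\big|\|p_1\|_J-\|p_2\|_J\big|=\frac{|\int_Jd\,(p_1+p_2)|}{\|p_1\|_J+\|p_2\|_J}\ge c\|d\|_\infty,\tag{7}$$

by nonnegativity and the equivalence of the $L^1(J)$ and $L^2(J)$ norms on polynomials of bounded degree.

Let $N$ be the observed process. Choose $p\in\mathcal P$ to minimize $\max_J|\|p\|_J-\sqrt{N(J)}|$, and put $\zeta_B=\max_J|\sqrt{N(J)}-\|r\|_J|$. Lemma 1(i) bounds the exponential moment of $\zeta_B^2/2$.

Let $p_0$ be the Taylor polynomial of $r$ at $0$ of degree $s-1$, plus the constant $\|r^{(s)}\|$. Then $p_0\in\mathcal P$, $\|r-p_0\|_\infty\le2\|r^{(s)}\|$ and $\|(r-p_0)'\|\le\|r^{(s)}\|$. By the choice of $p$,

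$$\max_J\big|\|p\|_J-\|p_0\|_J\big|\le2\zeta_B+4\|r^{(s)}\|.$$

Inequality (7) and Markov's inequality now bound $p-p_0$ and its derivative by $C(\zeta_B+\|r^{(s)}\|)$. □

**Proof of Lemma 3** Put $d=r-p$, $\ell=2\pi/m$ and

$$D^2=\sum_B\{\ell\|d\|_{\infty,B}^2+\ell^2\|d'\|_B^2\},$$

where $B$ runs over the $m$ arcs. The variables $\zeta_B$ are independent. Their exponential moments give $\sum_B\zeta_B^2\le Cm$, both in expectation and with probability at least $1-e^{-m}$. By Lemma 2, $\|d\|^2\le D^2\le C(\alpha^{-1}+L)\psi_s^2$ in both senses.

On a bin $J$, let $\bar a$ and $\sigma_a$ be the mean and standard deviation of a function $a$ under the uniform distribution. Put $\Phi(x,\sigma)=\sqrt{x^2+\sigma^2}-x$. The count $N_2(J)$ has mean $\nu_2|J||r|_J^2$. Hence $b=b_1+b_2$, where $b_2$ is the bias of $\varphi_q$ divided by $\sqrt{\nu_2|J|}$, and

$$b_1=|r|_J-|p|_J-d=(\bar d-d)+\Phi(\bar r,\sigma_r)-\Phi(\bar p,\sigma_p)\quad\text{on }J.$$

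There are $mq$ bins, so $\|b_2\|^2\le m/(q\nu_2)$.

The function $\Phi$ is 1-Lipschitz in each variable on $[0,\infty)^2$. It is also nonnegative, convex and nonincreasing in $x$, with $\Phi(0,\sigma)=\sigma$. Every chord of $\Phi(\cdot,\sigma_p)$ with an endpoint at $\bar p>0$ therefore has absolute slope at most $\sigma_p/\bar p$. Since $|\sigma_r-\sigma_p|\le\sigma_d$, we obtain

$$|\Phi(\bar r,\sigma_r)-\Phi(\bar p,\sigma_p)|\le\sigma_d+|\bar d|\min(1,\sigma_p/\bar p).$$

The last term is omitted if $p\equiv0$ on the arc.

Poincaré's inequality gives $\sum_J|J|\sigma_d^2\le D^2/q^2$. Now consider an arc $B$ on which $p\not\equiv0$, and let $z_1,z_2,\dots$ be the complex roots of $p$. We have $|p'/p|\le\sum_j|\theta-z_j|^{-1}$. If $J$ is at distance at least $i|J|$ from all the real parts of the roots, with $i\ge1$, then

$$\sigma_p/\bar p\le e^{s/i}-1\le C/i.$$

For each integer $i\ge0$, at most $4s$ bins have distance in $[i|J|,(i+1)|J|)$. If $p$ is constant, then $\sigma_p=0$. In all cases, $\sum_{J\subset B}\min(1,\sigma_p/\bar p)^2\le C$. It follows that $\|b_1\|^2\le CD^2/q$, which proves (4).

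Finally, $\langle e,\phi\rangle=\nu_2^{-1/2}\sum_J\phi_Je_J$, where $\phi_J=|J|^{-1/2}\int_J\phi$ and $\sum_J|\phi_J|^2\le\|\phi\|^2$. The $e_J$ are independent and centered. By Lemma 1, they are sub-Gaussian with a constant depending only on $q$. This proves (5). □

## Appendix B

**Proof of Theorem 1** Fix $I$. Choose $q=q(I)$ so large that (4), with $\alpha=\varepsilon/5$ and $L=I$, implies $\|b\|\le\varepsilon\psi_t/2$ for each order $t\le I$.

Let $s\le I$ and $r\in\mathcal F_s(I)$. By Parseval's identity, $r\in\mathcal F_t(I)$ for all $t\le s$. The set $\mathcal C$ has at most $2I$ members and is independent of $N_2$. By (4) and (5), there is an event of probability $1-o(n^{-1})$, uniformly in $r$ and in the list, on which $\|p_s-r\|\le C_I\psi_s$ and

$$|\langle U_t-r,a-a'\rangle|\le\varepsilon\psi_t\|a-a'\|\qquad(t\le s;\ a,a'\in\mathcal C).$$

We work on this event. Let $a_*$ be the member of $\mathcal C$ nearest to $r$, and put $d_*=\|a_*-r\|$. For $t\le s$, the choice of $\tilde r_t$ gives

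$$\|\tilde r_t-r\|^2-d_*^2\le2\langle U_t-r,\tilde r_t-a_*\rangle\le2\varepsilon\psi_t(\|\tilde r_t-r\|+d_*).$$

Thus $\|\tilde r_t-r\|\le d_*+2\varepsilon\psi_t$.

For large $n$ and all $t<s$, we have $d_*\le C_I\psi_s\le\varepsilon\psi_t$. Hence $\|\tilde r_s-\tilde r_t\|\le6\varepsilon\psi_t$, so $\hat t\ge s$. Step 4 then gives $\|\hat r_n^*-r\|\le d_*+8\varepsilon\psi_s$.

Off the event, the squared loss is at most $8$. Consequently, there is $n_I$ such that

$$\mathrm{MISE}[\hat r_n^*]^{1/2}\le\mathrm{MISE}[\hat r_{j,n'}]^{1/2}+9\psi_s/I$$

for all $n\ge n_I$, $j,s\le I$ and $r\in\mathcal F_s(I)$. Let $I_n\to\infty$ so slowly that $n\ge n_{I_n}$ eventually, and take $q_n=q(I_n)$. □

## Appendix C

Let $\xi$ be a random element of $\mathcal H(T)$, and let $g_0\ge0$ be a known continuous function. Denote by $\mathcal B(\xi;g_0)$ the Bayes risk for $\xi$, under squared $L^2$ loss, given a Poisson process with intensity $(g_0+\xi)^2$. Whenever $\mathrm E\|\xi^{(s)}\|^2<\infty$, we have

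$$W(T)\ge\mathcal B(\xi;0)-\mathrm E\|\xi^{(s)}\|^2.\tag{8}$$

The next lemma is a standard minimax argument.

**Lemma 4** *$W(T)$ is the supremum of the right-hand side of* (8) *over all $\xi$ with finitely many values. Moreover, $W(T)/T\to w_s$ as $T\to\infty$.*

**Proof** Call the supremum $W'$. By (8), we may assume that it is finite. Fix $\varepsilon>0$ and a function $g_*\in\mathcal H(T)$ that is positive on $(0,T)$. Every law $\mathrm P_g$ is absolutely continuous with respect to $\mathrm P_{g_*}$. In the Hilbert space $L^2(\mathrm P_{g_*};L^2(0,T))$, consider the sets

$$\{\hat g:\ \mathrm E_g\|\hat g-g\|^2-\|g^{(s)}\|^2\le W'+\varepsilon\},\qquad g\in\mathcal H(T).$$

They are convex, and they are closed by Fatou's lemma, so they are weakly closed. The set for $g_*$ is weakly compact. By the minimax theorem for finite parameter spaces, it meets every finite intersection of the others. All the sets therefore have a common point, and $W(T)\le W'+\varepsilon$.

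Placing independent priors side by side shows that $W$ is superadditive. It is also nonnegative, so Fekete's lemma gives the limit. □

The following lemma combines the van Trees inequality (Gill and Levit 1995) with a second-order score in the manner of Bhattacharyya (1946). For second-order minimax theory in parametric models, see Levit (1980).

**Lemma 5** *For all large $\mu$, and all $T$ large enough in terms of $\mu$, there is a random $\xi\in\mathcal H(T)$ with $\xi\le3\mu/2$ and $\mathrm E\|\xi^{(s)}\|^2<\infty$ such that*

$$\inf_{g_0\ge0}\mathcal B(\xi;g_0)-\mathrm E\|\xi^{(s)}\|^2\ge T(v_s-2\mu^{-2-2/s}),\tag{9}$$

$$\mathcal B(\xi;0)-\mathrm E\|\xi^{(s)}\|^2\ge T(v_s+c\mu^{-2}-2\mu^{-2-2/s}).\tag{10}$$

**Proof** *The prior.* Fix a smooth function $\Psi$ with $\Psi(t)=1+t$ for $|t|\le1/4$. We also require that $1/2\le\Psi\le3/2$, that $0\le\Psi'\le1$, and that $\Psi'$ has compact support. Put

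$$G(z)=\mu\Psi(z/\mu),\qquad S(\omega)=\min\{\mu^2,\tfrac14(|\omega|^{-s}-1)_+\},\qquad \hat k=\frac S{1+4S}.$$

Sums below run over $\omega\in(2\pi/T)\mathbb Z$ with $|\omega|<1$. Let $Z$ be the real centered $T$-periodic Gaussian process with covariance $T^{-1}\sum S(\omega)e^{i\omega x}$, and put $k(x)=T^{-1}\sum\hat k(\omega)e^{i\omega x}$. The process $Z$ lies in a finite-dimensional space that contains all translates of $k$. Its density there is proportional to $\exp(-\langle z,S^{-1}z\rangle/2)$, where $S$ acts as a Fourier multiplier.

Set $\xi=\chi G(Z)$. Here $0\le\chi\le1$ is a smooth cutoff with compact support in $(0,T)$. It equals one on $[1,T-1]$, and its derivatives are bounded independently of $T$.

On $[-1,1]$, we have $S\le\min(\mu^2,|\omega|^{-s})\le\mu^{2-1/s}|\omega|^{-1/2}$. Convergence of Riemann sums gives $\mathrm{Var}[Z(0)]\le\mu^{2-1/s}$ for large $T$. Therefore

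$$t_\mu:=\mathrm P(|Z(0)|\ge\mu/4)\le2\exp(-\mu^{1/s}/32).$$

The derivative $(G\circ Z)^{(s)}$ equals $Z^{(s)}$ where $|Z|<\mu/4$. Everywhere, it is a polynomial of degree at most $s$ in $Z',\dots,Z^{(s)}$ with bounded coefficients. These derivatives have variances at most $\mu^2$. The Cauchy–Schwarz inequality gives

$$\mathrm E\|\xi^{(s)}\|^2\le\sum\omega^{2s}S(\omega)+CT\mu^{2s}t_\mu^{1/2}+C_\mu,\tag{11}$$

where $C_\mu$ accounts for the cutoff and does not depend on $T$.

Without the truncation at $\mu^2$, we would have $\hat k-\omega^{2s}S=(1-|\omega|^s)_+^2/4$. The truncation acts only on $|\omega|<\mu^{-2/s}$. There it lowers $S$, and it lowers $\hat k$ by at most $1/(16\mu^2)$. Hence, for large $T$,

$$k(0)-T^{-1}\sum\omega^{2s}S(\omega)\ge v_s-\mu^{-2-2/s}.\tag{12}$$

We shall also use $|k|\le k(0)\le1$ and

$$\langle k,S^{-1}k\rangle+4\|k\|^2=k(0),\qquad \int_0^Tk^3=T^{-2}\sum_{\omega,\omega'}\hat k(\omega)\hat k(\omega')\hat k(\omega+\omega')\ge c.\tag{13}$$

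The last inequality holds because $\hat k\ge0$ everywhere and $\hat k\ge1/8$ on $[-1/2,1/2]$.

*The first-order bound.* Let $N$ have intensity $g^2$, where $g=g_0+\chi G(Z)$. Let $\Pi(z,N)$ be the joint density of $(Z,N)$, with the law of $N$ at $z=0$ as reference measure for $N$. Fix $x\in[1,T-1]$. Write $\partial$ for differentiation in $z$ in the direction $k_x=k(\cdot-x)$. Define

$$A=-\frac{\partial\Pi}\Pi=\langle S^{-1}Z,k_x\rangle-2\int(\partial\log g)\,(dN-g^2dy),\qquad A_2=\frac{\partial^2\Pi}\Pi=A^2-\partial A,$$

where $\partial\log g=0$ on $\{\chi=0\}$.

The density has Gaussian decay in $z$. The derivatives of its logarithm are bounded by multiples of $1+\|z\|+N([0,T])$. Integration by parts therefore gives

$$\mathrm E[FA]=\mathrm E\,\partial F,\qquad \mathrm E[FA_2]=\mathrm E\,\partial^2F\tag{14}$$

for $F=A$ and for $F=Y:=G(Z(x))-\mathrm E[G(Z(x))\mid N]$. By (13) and (14),

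$$\mathrm EA^2=\langle k,S^{-1}k\rangle+4\mathrm E\|\chi G'(Z)k_x\|^2\le k(0),\qquad \mathrm E[YA]=k(0)\,\mathrm EG'(Z(x))\ge k(0)-t_\mu.$$

Consequently,

$$\mathrm EY^2=2\mathrm E[YA]-\mathrm EA^2+\mathrm E(Y-A)^2\ge k(0)-2t_\mu+\mathrm E(Y-A)^2.\tag{15}$$

Drop the last term and integrate over $x\in[1,T-1]$. Together with (11) and (12), this proves (9).

*The second-order bound.* Let $g_0=0$. The observed process is a thinning of one with intensity $G(Z)^2$. It therefore suffices to bound $\mathrm EY^2$ from below when $g=G(Z)$. The derivation of (15) also applies to this case. By (14) and stationarity,

$$\mathrm E[(Y-A)A_2]=k(0)^2\,\mathrm EG''(Z(0))+\Big(\int_0^Tk^3\Big)\,\mathrm E\big[\{2G^2(\log G)'''-(G^2)'''\}(Z(0))\big].$$

For $|z|<\mu/4$, we have $G''=0$, and the expression in braces equals $4/G\ge3/\mu$. For all $z$, both are at most $C/\mu$ in absolute value. By (13), $\mathrm E[(Y-A)A_2]\ge c/\mu$ for large $\mu$.

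It remains to bound $\mathrm EA_2^2$. The Gaussian part of $A$ has variance at most one. Given $Z$, its Poisson part has variance at most $4\|k\|^2\le1$ and fourth cumulant $16\int k_x^4G'(Z)^4/G(Z)^2\le C$. Thus $\mathrm EA^4\le C$. Moreover,

$$\partial A=\langle k,S^{-1}k\rangle+4\int k_x^2G'(Z)^2dy-2\int k_x^2(\log G)''(Z)\,(dN-g^2dy).$$

The first two terms sum to at most one, and the third has second moment at most $C/\mu^2$. Hence $\mathrm EA_2^2\le C$, uniformly in $\mu$ and $T$.

The Cauchy–Schwarz inequality now gives $\mathrm E(Y-A)^2\ge c\mu^{-2}$. Keeping this term in (15) proves (10). □

**Proof of Theorem 2** Inequalities (8) and (10), with $\mu$ large, give $w_s>v_s$.

For finiteness, divide $[0,T]$ into equal intervals of length $\ell\in[\ell_0/2,\ell_0]$. Lemma 2 gives an estimator with $\mathrm E\|\hat g-g\|^2\le C(T/\ell+\ell^{2s}\|g^{(s)}\|^2)$. Choose $\ell_0$ so that $C\ell_0^{2s}\le1$. Then $W(T)=O(T)$ as $T\to\infty$, and Lemma 4 gives $w_s<\infty$. □

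## Appendix D

**Proof of Theorem 3** Put

$$\mathcal Z=\{r_0=0\},\qquad \Delta=L-R(r_0^{(s)}),\qquad \Omega=w_s|\mathcal Z|+v_s(2\pi-|\mathcal Z|).$$

For $\Delta>0$, the choice $h=h(\Delta,\nu):=\{\Omega/(2s\Delta\nu)\}^\gamma$ gives

$$\Delta h^{2s}+\frac\Omega{\nu h}=\frac{(2s+1)\Omega}{2s\nu h}=K_s(L,r_0)(2\nu)^{-(1-\gamma)}.\tag{16}$$

We need two facts about the zero set. First, if a closed arc $Q$ contains at least $s$ zeros of $r_0$, Rolle's theorem gives

$$\|r_0^{(j)}\|_{\infty,Q}\le|Q|^{s-j-1/2}\|r_0^{(s)}\|_Q,\qquad 0\le j<s.\tag{17}$$

Second, $\mathcal Z$ is closed and $r_0^{(s)}=0$ almost everywhere on $\mathcal Z$. Cut the circle into arcs whose largest length tends to zero, and let $\mathcal Z^+$ be the union of the closed arcs that meet $\mathcal Z$. Then

$$|\mathcal Z^+|\to|\mathcal Z|,\qquad \|r_0^{(s)}\|_{\mathcal Z^+}\to0.\tag{18}$$

The arcs with at least $s$ zeros cover all but finitely many points of $\mathcal Z$. Their total length therefore also tends to $|\mathcal Z|$.

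*Part (a), step 1: priors on one block.* We may assume that $\Delta>0$. Fix $\varepsilon\in(0,1)$, and put $c_0=(1-\varepsilon)w_s$ and $c_1=(1-\varepsilon)v_s$. There are $\beta>0$ and bounded random functions $\xi_i\in\mathcal H(T_i)$, $i=0,1$, such that

$$\mathcal B(\xi_i;g_0)-\mathrm E\|\xi_i^{(s)}\|^2\ge c_iT_i$$

for all admissible $g_0$. Admissible means $0\le g_0\le\beta$ when $i=0$, and $g_0\ge0$ when $i=1$.

For $i=1$, this is (9). For $i=0$, take a finitely supported prior from Lemma 4 that gives strict inequality at $g_0=0$. The Poisson laws with intensities $\xi^2$ and $(g_0+\xi)^2$ have Hellinger affinity $\exp(-\|g_0\|^2/2)$, so their total variation distance is at most $\|g_0\|$. Bayes estimators for this prior have bounded loss. Hence a small $\beta$ suffices.

Put $u_i=\mathrm E\|\xi_i^{(s)}\|^2/T_i$, which is positive and finite. Replacing $\xi_i$ by $a^{1/2}\xi_i(a\,\cdot)$, and rescaling $g_0$ and $\beta$ accordingly, multiplies $u_i$ by $a^{2s+1}$. It multiplies the Bayes risk per unit length by $a$. Choose $a$ so that $a^{2s+1}u_i=c_i/(2s)$. The inequality of arithmetic and geometric means gives

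$$a(u_i+c_i)=\frac{c_i}{2s}(a^{-2s}+2sa)\ge\frac{(2s+1)c_i}{2s}.$$

Next, place as many independent copies as possible in an interval of a large common length $T$, and extend by zero. We obtain priors, again denoted by $\xi_i$, such that for admissible $g_0$,

$$\mathrm E\|\xi_i^{(s)}\|^2\le\frac{c_iT}{2s},\qquad \mathcal B(\xi_i;g_0)\ge(1-\varepsilon)\frac{(2s+1)c_iT}{2s}.\tag{19}$$

The numbers $T$ and $\beta$ depend only on $s$ and $\varepsilon$.

*Step 2: a prior on the circle.* Put $\nu=(1+\varepsilon)n/2$ and $h=h(\Delta,\nu)$. Lay $\lfloor2\pi/(Th)\rfloor$ consecutive arcs $B=[t_B,t_B+Th]$ on the circle. Give $B$ type 0 if it contains at least $s$ zeros and $\sqrt{\nu h}\,r_0\le\beta/2$ on $B$. Give the other arcs type 1.

By (17), an arc with $s$ zeros satisfies $\nu h\|r_0\|_{\infty,B}^2=O(h^{-1})\|r_0^{(s)}\|_B^2$. By (18), only $o(1/h)$ of these arcs have type 1. The total lengths of the two types therefore tend to $|\mathcal Z|$ and $2\pi-|\mathcal Z|$.

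Draw independent functions $\xi_B$ according to the types, and extend them by zero. Define

$$u=r_0+\eta_n+(\nu h)^{-1/2}\sum_B\xi_B\Big(\frac{\cdot-t_B}h\Big),\qquad r=\frac{\sqrt2\,u}{\|u\|}.$$

Here $\eta_n$ is any constant such that

$$0\le\sqrt{\nu h}\,\eta_n\le\beta/2.\tag{20}$$

The choice $\eta_n=0$ suffices now; the general case is used in Appendix E.

We have $0\le u-r_0\le C'\psi_s$ for a nonrandom constant $C'$. By (3), (19) and the law of large numbers,

$$\|(u-r_0)^{(s)}\|^2\le\frac{(1-\varepsilon)\Omega}{2s\nu h^{2s+1}}+o_p(1)=(1-\varepsilon)\Delta+o_p(1).$$

The cross term $\langle r_0^{(s)},(u-r_0)^{(s)}\rangle$ is $o_p(1)$. To see this, approximate $r_0^{(s)}$ in $L^2$ by a smooth function and integrate by parts. Since $\|u\|\to\sqrt2$ uniformly, $r\in\mathcal F_s(L;r_0,\delta)$ with probability tending to one.

Suppose that we observe a Poisson process $N$ with intensity $\nu u^2$. The blocks are independent, so their Bayes risks add. By (3), (16) and (19), the Bayes risk for $u$ is at least

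$$\{(1-\varepsilon)^2-o(1)\}\frac{(2s+1)\Omega}{2s\nu h}\ge\Big\{\frac{(1-\varepsilon)^2}{1+\varepsilon}-o(1)\Big\}K_s(L,r_0)\psi_s^2.\tag{21}$$

*Step 3: return to a sample of size $n$.* Let $\hat r$ be any estimator. By projection, we may assume that $\|\hat r\|\le\sqrt2$. If $N(\mathbb T)\ge n$, apply $\hat r$ to the first $n$ points of a random ordering of $N$. Given $u$ and $N(\mathbb T)$, these points are independent with density $r^2/2$. Multiply the result by $\sqrt{N(\mathbb T)/(2\nu)}$, and clip it pointwise to $[r_0,r_0+C'\psi_s]$. The resulting estimator $\hat u$ satisfies

$$\|\hat u-u\|\le\frac{\|u\|}{\sqrt2}\|\hat r-r\|+\nu^{-1/2}\big|\sqrt{N(\mathbb T)}-\sqrt\nu\|u\|\big|.$$

By Lemma 1(i), the last term has second moment $O(1/n)=o(\psi_s^2)$. If $N(\mathbb T)<n$, set $\hat u=r_0$.

The squared loss of $\hat u$ is always $O(\psi_s^2)$. The events $N(\mathbb T)<n$ and $r\notin\mathcal F_s(L;r_0,\delta)$ therefore contribute $o(\psi_s^2)$ to its Bayes risk. It follows that (21) also bounds the maximal MISE of $\hat r$ on $\mathcal F_s(L;r_0,\delta)$ from below. Letting $\varepsilon\to0$ proves (a).

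*Part (b), step 1: an estimator for one neighborhood.* We show that for every $\kappa>K_s(L,r_0)$, there are $\delta>0$ and estimators $\hat r_n$ such that

$$\limsup_{n\to\infty}\ \psi_s^{-2}\sup_{r\in\mathcal F_s(L;r_0,\delta)}\mathrm{MISE}[\hat r_n]<\kappa.\tag{22}$$

Fix $\Delta'>\Delta$, $\alpha\in(0,1/6)$ and $\varepsilon\in(0,1)$. Put $\nu_1=\alpha n$, $\nu_2=(1/2-2\alpha)n$ and $h=h(\Delta',\nu_2)$. Choose $q$ so that $\mathrm E\|b\|^2\le\varepsilon^2\psi_s^2$ in Lemma 3.

Divide the circle into $l$ equal closed arcs $Q$. Call an arc *low* if it contains at least $s$ zeros of $r_0$, and *high* if it contains none. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and let $\chi_Q$ be its copy on $Q$ under an affine change of variable. Let $\chi_0$ and $\chi_1$ be the sums of $\chi_Q$ over the low and high arcs. Let $\mathcal E$ be the set where neither $\chi_0$ nor $\chi_1$ equals one.

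By (17) and Leibniz's rule, $\|(\chi_0r_0)^{(s)}\|\le C_\chi\|r_0^{(s)}\|_{\mathcal Z^+}$, with $C_\chi$ independent of $l$. Choose $\chi$ equal to one on most of $[0,1]$, and then choose $l$ large. By (18), we can arrange that the low arcs have total length at most $|\mathcal Z|+\varepsilon$, that $\|(\chi_0r_0)^{(s)}\|\le\varepsilon$, and that $|\mathcal E|$ is small enough for

$$\mathrm E\|U-r\|_{\mathcal E}^2\le\mathrm E\|b\|^2+\frac{V_q\,qm|\mathcal E|}{2\pi\nu_2}\le2\varepsilon^2\psi_s^2.\tag{23}$$

Put $d=r-r_0$. As $\delta\to0$, the functions $d$ tend to zero in $H^{s-1}$ and weakly in $H^s$, uniformly over the neighborhood. Hence

$$\|d^{(s)}\|^2=R(r^{(s)})-R(r_0^{(s)})-2\langle r_0^{(s)},d^{(s)}\rangle\le\Delta+o(1).$$

We can therefore fix $\delta$ so that $r$ is uniformly bounded away from zero on the high arcs and

$$\|(\chi_0d)^{(s)}\|^2+\|(\chi_1d)^{(s)}\|^2\le\Delta'.\tag{24}$$

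On a low arc $Q$, keep each point $\theta$ of $N_2$ with probability $\chi_Q(\theta)^2$. The thinned process has intensity $\nu_2(\chi_Qr)^2$. Rescale it by (3), and apply an estimator that comes within one of the value $W(|Q|/h)\le w_s|Q|/h$. Summing over the low arcs gives an estimator $\hat r^{\rm low}$ with

$$\mathrm E\|\hat r^{\rm low}-\chi_0r\|^2\le h^{2s}\{\|(\chi_0d)^{(s)}\|+\varepsilon\}^2+\frac{w_s(|\mathcal Z|+\varepsilon)}{\nu_2h}+\frac l{\nu_2}.\tag{25}$$

For the high arcs, let $\mathcal K'$ have Fourier multipliers $\kappa_j=1$ for $|j|\le\log n$, and $\kappa_j=(1-|hj|^s)_+$ otherwise. Then

$$|1-\kappa_j|\le|hj|^s,\qquad \sum_j\kappa_j^2\sim8\pi v_s/h,\qquad \|\mathcal K'(\chi_1r_0)-\chi_1r_0\|=o(h^s).$$

On bins that meet the support of $\chi_1$, the expected counts tend to infinity uniformly. Thus $\mathrm{Var}[e_J]\to1/4$ there. Applying (5) to each Fourier coefficient gives

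$$\mathrm E\|\mathcal K'(\chi_1e)\|^2\le\frac{1+o(1)}{4\nu_2}\,\frac{\|\chi_1\|^2}{2\pi}\sum_j\kappa_j^2\le\{1+o(1)\}\frac{v_s(2\pi-|\mathcal Z|)}{\nu_2h}.\tag{26}$$

The noise $e$ is centered and independent of $b$. Hence $\hat r^{\rm high}=\mathcal K'(\chi_1U)$ satisfies

$$\mathrm E\|\hat r^{\rm high}-\chi_1r\|^2\le\{h^s\|(\chi_1d)^{(s)}\|+\varepsilon\psi_s+o(\psi_s)\}^2+\mathrm E\|\mathcal K'(\chi_1e)\|^2.\tag{27}$$

Let $\hat r_n$ equal $\hat r^{\rm low}$ where $\chi_0=1$, $\hat r^{\rm high}$ where $\chi_1=1$, and $U$ on $\mathcal E$. Combining (23)–(27) gives, uniformly over the neighborhood,

$$\mathrm{MISE}[\hat r_n]\le\Delta'h^{2s}+\frac\Omega{\nu_2h}+\{O(\varepsilon)+o(1)\}\psi_s^2.$$

The constant in $O(\varepsilon)$ depends only on $s$, $\Delta'$ and $\Omega$. Take $\Delta'-\Delta$ and $\alpha$ small, and then $\varepsilon$ small. Identity (16), with $\Delta'$ in place of $\Delta$, gives (22).

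*Step 2: one list for all neighborhoods.* Fix $s$ and positive rationals $L$ and $\kappa$. The neighborhoods in (22) form a relatively open cover of $\{r_0\in\mathcal F_s(L):K_s(L,r_0)<\kappa\}$. This set is separable in the supremum norm, so there is a countable subcover. List the corresponding estimators for all $s$, $L$ and $\kappa$.

Now take any $L>0$, any $r_0\in\mathcal F_s(L)$ and any rational $\kappa>K_s(L,r_0)$. Choose a rational $L'\ge L$ with $K_s(L',r_0)<\kappa$. One of the selected neighborhoods for $(s,L',\kappa)$ contains $r_0$. It therefore contains $\mathcal F_s(L;r_0,\delta)$ for small $\delta$. Theorem 1 transfers (22) to $\hat r_n^*$. Together with (a), this proves (b). □

**Proof of Corollary 1** The class $\mathcal F_s(L)$ is compact in the supremum norm. Theorem 3 and a finite cover show that $\psi_s^{-2}\mathcal M_n(\mathcal F_s(L))\to\sup_{r_0}K_s(L,r_0)$, and that $\hat r_n^*$ attains this limit. Among functions with $\tau(r_0)=0$, the constant function gives the largest value, $P_sL^\gamma$.

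Suppose that $\tau(r_0)=\tau>0$. The accumulation points of $\mathcal Z$ form a closed set of measure $2\pi\tau$. By Rolle's theorem, $r_0,\dots,r_0^{(s-1)}$ vanish on this set. Each complementary arc $Q$ has length at most $2\pi(1-\tau)$, and $r_0\in H_0^s(Q)$. Rescaling the definition of $\Lambda_s$ and summing over these arcs gives

$$R(r_0^{(s)})\ge\Lambda_s(1-\tau)^{-2s}.$$

Conversely, rescale a minimizer for $\Lambda_s$ to an arc of length $2\pi(1-\tau)$, keeping its $L^2$ norm, and extend it by zero. This gives equality, with a zero set of measure at least $2\pi\tau$. Since $\rho_s>1$, (6) follows.

The second entry in (6) exceeds the first exactly when

$$\{1+(\rho_s-1)\tau\}^{2s}\{L-\Lambda_s(1-\tau)^{-2s}\}>L$$

for some $\tau$. This is equivalent to $L>L_s^*$. The function minimized in $L_s^*$ is positive and continuous, and tends to infinity at both ends of $(0,1)$.

Finally, convolve $r\in\mathcal F_s(L)$ with the periodic heat kernel, and add the nonnegative constant that restores $R(r)=2$. The result is smooth and positive, belongs to $\mathcal F_s(L)$, and tends to $r$ in $L^2$ as the smoothing vanishes. For fixed $n$, the MISE of an estimator with $\|\hat r\|\le\sqrt2$ is continuous in $r$ in $L^2$. The restricted class therefore has the same minimax risk. □

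## Appendix E

**Proof of Theorem 4** (a) For large $n$, the class $\mathcal G_n(L)$ contains a fixed neighborhood in $\mathcal F_s(L)$ of the constant radius. Theorem 3(a) gives the lower bound $P_sL^\gamma$.

For the upper bound, take $\nu_1=\alpha n$ and $\nu_2=(1/2-2\alpha)n$ with $\alpha\in(0,1/6)$, and fix $q$. Every bin has expected count at least $4\pi\nu_2a_n/(qm)$, which tends to infinity. Thus $\mathrm{Var}[e_J]\to1/4$ uniformly. As in (26) and (27),

$$\sup_{r\in\mathcal G_n(L)}\mathrm{MISE}[\mathcal K_hU]\le\Big[h^s\sqrt L+\Big\{\frac{C(\alpha^{-1}+L)}q\Big\}^{1/2}\psi_s\Big]^2+\{1+o(1)\}\frac{2\pi v_s}{\nu_2h}$$

for $h=\{\pi v_s/(sL\nu_2)\}^\gamma$. Divide by $\psi_s^2$. Let $n\to\infty$, then $q\to\infty$, and then $\alpha\to0$. By (16) with $\Omega=2\pi v_s$ and $\Delta=L$, the limit is $P_sL^\gamma$.

(b) Along a subsequence, $a_n\le C''\psi_s^2$ for some constant $C''$. Fix a smooth radius function $r_0$ with $\tau(r_0)=1/2$. By Theorem 2, we can fix $\varepsilon\in(0,1)$ such that

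$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\Big(\frac{1+\rho_s}2\Big)^{1-\gamma}>1.\tag{28}$$

Use the prior in the proof of Theorem 3(a) with $\eta_n=\sqrt{3a_n}$. Along the subsequence,

$$\nu h\eta_n^2\le3C''\{\Omega/(2s\Delta)\}^\gamma.$$

The number $\beta$ does not depend on $L$, whereas $\Delta=L-R(r_0^{(s)})$. Hence (20) holds for all large $L$. Since $\|u\|^2\to2$, the density $u^2/\|u\|^2$ is at least $a_n$ for large $n$. The prior therefore gives $\mathcal G_n(L)$ probability tending to one, and Step 3 of that proof shows that (21) bounds $\mathcal M_n(\mathcal G_n(L))$ from below.

As $L\to\infty$, we have $K_s(L,r_0)/(P_sL^\gamma)\to\{(1+\rho_s)/2\}^{1-\gamma}$. The claim follows from (28). □

## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields, 151*, 353–401.

Baraud, Y., Birgé, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probability Theory and Related Fields, 143*, 239–284.

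Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā, 8*, 1–14.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 65*, 181–237.

Brown, L. D., Carter, A. V., Low, M. G., Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *The Annals of Statistics, 32*, 2074–2097.

Brown, L., Cai, T., Zhang, R., Zhao, L., Zhou, H. (2010). The root–unroot algorithm for density estimation as implemented via wavelet block thresholding. *Probability Theory and Related Fields, 146*, 401–433.

Efromovich, S. Yu., Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission, 18*, 175–189.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

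Kanazawa, Y. (1993). Hellinger distance and Akaike's information criterion for the histogram. *Statistics and Probability Letters, 17*, 293–298.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*, 454–466.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields, 113*, 221–253.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications, 25*, 552–568.

Munro, M. A., Blenkinsop, T. G. (2012). MARD–A moving average rose diagram application for the geosciences. *Computers and Geosciences, 49*, 112–120.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics, 24*, 2399–2430.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission, 16*, 120–133.

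Ray, K., Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning, 1*, 101–170.

Ray, K., Schmidt-Hieber, J. (2019). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 55*, 2195–2208.

Tsuruta, Y., Sagae, M. (2023). Automatic data-based bin width selection for rose diagram. *Annals of the Institute of Statistical Mathematics, 75*, 855–886.
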